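# Sharing One Schrödinger Bridge Across Masks: An Exact Limit with Applications to Time Series Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridge imputation (Chen et al., 2023) trains one forward process and reuses it for every pattern of missing values. For each pattern, the terminal constraint requires the noise on the hidden entries to be independent of the observed data. We ask how much transport cost a single process can save while meeting these constraints together. We solve this problem in high dimension for dense orthogonal mixtures of i.i.d. sources, and for stationary ergodic signals in a generic basis. The best correlation per coordinate between data and noise equals the standard deviation of the largest white Gaussian convolution factor of the signal. The optimal control cost is given by a one-parameter formula. Any growing number of random masks forces these limits, even if the constraints hold only approximately. As an application, we give stationary, isotropic, strongly log-concave series for which one coupling serves all forecasting horizons with almost perfect correlation, while for imputation the correlation must vanish.

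## 1. Introduction

Gaps in a time series occur in different places from one sample to the next. An imputation model must therefore represent a conditional law for each *mask*, that is, each set of hidden entries. Score-based models handle this easily (Tashiro et al., 2021). Their forward process ends almost independently of the data, so the hidden entries can be initialized with fresh noise under any mask.

Independent endpoints are expensive to connect. Chen et al. (2023) proposed to lower the transport cost with a Schrödinger bridge, in a method called CSBI. Its backward policy receives the mask and the clean observed values. Its forward policy receives no mask and is shared by all of them.

A bridge saves cost by correlating the terminal noise with the data. Imputation, however, needs the noise on the hidden entries to be independent of the data on the other entries. For one mask these demands are compatible. To our knowledge, their compatibility across many masks has not been studied.

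There is one evident way to meet them all. If the data have the form $X=B+cY$, with $Y$ white Gaussian noise independent of $B$, use $Y$ itself as the terminal noise. We show that, for densely mixed signals, nothing is asymptotically better. Our contributions are these:

- We determine the limiting optimal correlation and control cost of a shared bridge (Theorem 1). A saving of order $d$ in dimension $d$ is possible exactly when the signal has a white Gaussian convolution factor.
- We show that other priors do not help when the sources lack a real-analytic density (Theorem 2).
- We show that a saving of order $d$ survives for nested masks, for boundedly many masks, and for Markov chains, provided the score is Lipschitz (Proposition 2). This separates forecasting from imputation on data with condition number arbitrarily close to one (Corollary 1).

## 2. Related Work

**Conditional bridges and transport.** Diffusion Schrödinger bridges were introduced for generation by De Bortoli et al. (2021). For a fixed split into conditions and targets, conditional bridges and conditional optimal transport are developed by Shi et al. (2022) and Hosseini et al. (2023). Closest to our question, Cheng and Schwing (2025) observed that an unconditional transport coupling skews the prior given the condition, and they make the coupling aware of the condition. Li et al. (2026) condition a pretrained bridge by twisting and reweighting. We instead optimize over all couplings that are valid for many masks at once.

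**Gaussian factors.** Our second-order bound leads to a semidefinite constraint familiar from factor analysis (Saunderson et al., 2012) and knockoffs (Barber and Candès, 2015). It says nothing about white data, where our main obstruction still applies. Gaussian convolution factors are classical (Linnik and Ostrovskii, 1977).

**Ideas used in the proof.** Replacing a random mask by Gaussian noise is the idea behind fast dropout (Wang and Manning, 2013). Constraining admissible correlations through a central limit theorem is in the spirit of Navascués and Wunderlich (2010). The identity (5) that we derive is an instance of the Q-independence of Kagan and Székely (2016).

## 3. Preliminaries

### 3.1. Schrödinger Bridge Problem

Let the data law $\mu_\star$ on $\mathbb R^d$ have finite second moments. Consider

$$
\inf_u\ \mathbb E\int_0^T\tfrac12|u_t|^2dt,\qquad dx_t=u_t\,dt+d\mathrm w_t,\quad x_0\sim\mu_\star,\quad x_T\sim N(0,\kappa^2I).
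$$

The variance-exploding reference used in CSBI reduces to this one by a time change. Write $X=x_0$ and $Y=x_T/\kappa$, and let $\pi$ be the law of $(X,Y)$.

Among adapted controls with a given endpoint law, the least cost is the relative entropy of that law with respect to the uncontrolled endpoint law (Léonard, 2014). Expanding the heat kernel, it equals $J_{\rm ind}-\mathsf S(\pi)$. Here $J_{\rm ind}$ is the cost of independent endpoints, and

$$
\mathsf S(\pi)=\beta\,\mathsf C(\pi)-I(X;Y),\qquad \mathsf C(\pi)=\mathbb E\langle X,Y\rangle,\qquad \beta=\kappa/T, \tag{1}
$$

where $I(\cdot\,;\cdot)$ is mutual information. The Schrödinger bridge maximizes the *saving* $\mathsf S$. Quadratic optimal transport maximizes the *correlation* $\mathsf C$.

### 3.2. Masks

A mask is a set $S\subset\{1,\dots,d\}$ of hidden entries. In Section 5.2 of Chen et al. (2023), the terminal law is the product of the prior on the targets and the data law on the conditions. Their sampler starts from this product, with the conditions clamped at their clean values. Accordingly, we call $\pi$ **valid for $S$** if

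$$
Y_S\ \text{is independent of}\ X_{S^c}. \tag{2}
$$

For masks $S_1,\dots,S_N$, we measure approximate validity by the **defect**

$$
\delta(\pi)=\frac1N\sum_{k=1}^N \mathrm{TV}\Big(\mathrm{Law}(X_{S_k^c},Y_{S_k}),\ \mathrm{Law}(X_{S_k^c})\otimes\mathrm{Law}(Y_{S_k})\Big).
$$

## 4. The Shared Schrödinger Bridge

### 4.1. From Masks to Factor Analysis

For a diagonal matrix $D$, any *additive coupling*

$$
X=B+DY,\qquad B\ \text{independent of}\ Y\sim N(0,I), \tag{3}
$$

is valid for all masks, because $X_{S^c}$ is a function of $(B,Y_{S^c})$. For Gaussian data these couplings are optimal.

**Proposition 1.** *Let $\mu_\star$ have covariance $\Sigma\succ0$.*

*(i) If $\pi$ is valid for all masks, then $D=\mathbb E[XY^\top]$ is diagonal and $D^2\preceq\Sigma$.*

*(ii) If $\mu_\star$ is Gaussian, every such $D$ is attained by (3), and the best saving is*

$$\max_D\ \big\{\beta\operatorname{tr}D+\tfrac12\log\det(I-\Sigma^{-1}D^2)\big\}.$$

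*(iii) For windows of a stationary series with continuous spectral density $f$, the best correlation is at most $(\sqrt{\min f}+o(1))\,d$. Equality holds for Gaussian series.*

We normalize $f$ so that unit white noise has $f=1$. For white data, the proposition gives only the trivial bound $\mathsf C\le d$. Non-Gaussian data may admit no nontrivial decomposition (3), yet have many valid nonlinear couplings. This leaves the main question:

> *Can a shared bridge exploit anything other than Gaussian noise already present in the data?*

### 4.2. High-Dimensional Analysis

If the entries of $X$ are independent, a product of scalar bridges is valid for all masks and nothing is lost. We study the opposite regime, where each underlying source is spread over many entries.

**Assumption 1 (Dense mixing).** The data are $X=W^{-1}\xi$, where $\xi=(\xi_1,\dots,\xi_d)$ is a window of a fixed process with mean $0$ and variance $1$. One of the following holds as $d\to\infty$.

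- **(a)** The $\xi_j$ are i.i.d. with law $\rho$. The matrices $W$ are deterministic, $\|W\|,\|W^{-1}\|\le\Lambda$ for a constant $\Lambda$, and $\max_{j,i}|W_{ji}|\to0$.
- **(b)** The process $\xi$ is stationary and ergodic. The matrix $W$ is drawn from Haar measure on $SO(d)$ and then fixed.

*Remark.* Case (a) includes cosine and Hadamard transforms and all-pass filters with small coefficients. Case (b) describes missing generic linear measurements. Neither case assumes a density.

**Assumption 2 (Random masks).** There are $N=N_d\to\infty$ independent masks, independent of $W$. Each hides every entry independently with a fixed probability $q\in(0,1)$. We put $p=1-q$.

*Remark.* The growth of $N$ may be arbitrarily slow. The coupling may be chosen after seeing $W$ and the whole list of masks.

Let $\hat\rho_n$ be the characteristic function of $(\xi_1,\dots,\xi_n)$. Define the **white noise level** of the signal by

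$$
\sigma_\star=\max\big\{c\ge0:\ \hat\rho_n(s)e^{c^2|s|^2/2}\ \text{is a characteristic function for every }n\big\}.
$$

The maximum exists by Lévy's continuity theorem. For $0\le c\le\sigma_\star$ we can write $\xi=B^c+cZ$, with $B^c$ stationary and $Z$ independent unit white Gaussian noise. Put

$$
I_n(c)=I\big(B^c_{1:n}+cZ_{1:n};\,Z_{1:n}\big),\qquad \mathsf i(c)=\lim_n I_n(c)/n\in[0,\infty].
$$

The limit exists because independence of the $Z_j$ makes $I_n$ superadditive. For i.i.d. sources, $n=1$ suffices to define $\sigma_\star$, and $\mathsf i=I_1$.

We sketch the argument for scalar statistics. Let $m$ be the indicator of the observed entries and $\eta=WY$. Form the reconstructions

$$
\tilde\xi=W(m\circ X)/p,\qquad \tilde\eta=W((1-m)\circ Y)/q. \tag{4}
$$

Validity makes $\tilde\xi$ and $\tilde\eta$ independent.

Now fix $(X,Y)$ and randomize the mask. Then $(\tilde\xi_j,\tilde\eta_j)$ is $(\xi_j,\eta_j)$ plus an approximately Gaussian error. The two error components have covariance $-Q_j$, where $Q_j=\sum_iW_{ji}^2X_iY_i$. So the dependence between $\xi_j$ and $\eta_j$ must be of a kind that correlated Gaussian noise can cancel. Given $Q_j=c$, this suggests

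$$
\mathbb E\,e^{\mathrm is\xi_j+\mathrm it\eta_j}=\hat\rho_1(s)\,e^{-cst}\ \mathbb E\,e^{\mathrm it\eta_j}. \tag{5}
$$

For standard Gaussian $\eta_j$, identity (5) says that $\xi_j-c\eta_j$ is independent of $\eta_j$.

Two points need care. The coupling knows the masks, so the Gaussian approximation must be uniform in $(X,Y)$. Also, $Q_j$ is random and may depend on $\xi_j$. We justify conditioning on it by approximating the whole vector $(Q_j)$ with $o(d)$ bits.

**Theorem 1 (Exact limit).** *Let Assumptions 1 and 2 hold with $W$ orthogonal. Almost surely, for every nonnegative sequence $\delta_d\to0$,*

$$
\lim_{d\to\infty}\frac1d\sup_{\delta(\pi)\le\delta_d}\mathsf C(\pi)=\sigma_\star,
\qquad
\lim_{d\to\infty}\frac1d\sup_{\delta(\pi)\le\delta_d}\mathsf S(\pi)=\sup_{0\le c\le\sigma_\star}\{\beta c-\mathsf i(c)\},
$$

*where $\pi$ ranges over couplings of $\mu_\star$ and $N(0,I)$. The same limits hold over couplings valid for all $2^d$ masks. The second limit is positive if and only if $\sigma_\star>0$.*

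The proof is in Appendix B.1. For i.i.d. sources from a finite Gaussian mixture, $\sigma_\star$ is the smallest component standard deviation, however small that component's weight. For uniform, Laplace or logistic sources, $\sigma_\star=0$. In each case, a larger $c$ would make $\hat\rho_1(s)e^{c^2s^2/2}$ unbounded.

The upper bounds apply to every adapted policy, including the Markov policies of CSBI. The matching constructions use policies that may also depend on $x_0$.

### 4.3. General Priors

Schrödinger bridges allow non-Gaussian priors, which Chen et al. (2023) suggest as a route to further efficiency. Write $\|v\|_d^2=d^{-1}\sum_iv_i^2$, and let $v^K$ be $v$ clipped entrywise to $[-K,K]$. Call a sequence of random vectors $V\in\mathbb R^d$ **tame** if

$$\lim_{K\to\infty}\limsup_{d\to\infty}\mathbb E\|V-V^K\|_d^2=0.$$

Uniformly bounded third moments suffice.

**Theorem 2 (Changing the prior).** *Let Assumptions 1(a) and 2 hold, and suppose that $\rho$ has no real-analytic density. Almost surely, every tame $Y$ coupled to $X$ with defect tending to zero satisfies*

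$$\frac1d\sum_{i=1}^d|\mathbb E X_iY_i|\to0.$$

Here $W$ need not be orthogonal, and the prior need not be a product measure. Up to $o(d)$, the cost $\mathbb E|X-Y|^2$ equals that of independent endpoints.

## 5. Applications to Time Series Imputation

### 5.1. When Sharing Is Cheap

Let $\Psi(a)=\max_{0\le r<1}\{ar+\frac12\log(1-r^2)\}$, which is positive for $a>0$.

**Proposition 2.** *Let $\mu_\star$ have a positive density with $L$-Lipschitz score. There are valid couplings with $\mathsf C\ge\ell/\sqrt L$, and valid couplings with $\mathsf S\ge\ell\,\Psi(\beta/\sqrt L)$, in each of these cases:*

*(i) the masks are nested, and $\ell=d$;*

*(ii) there are $N$ arbitrary masks, and $\ell=2^{-N}d$;*

*(iii) all masks are required, $(X_i)$ is a Markov chain, and $\ell=d/2$.*

Part (i) covers all forecasting horizons at once. Together with the example below, part (ii) shows that $N\to\infty$ cannot be dropped from Theorem 1.

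### 5.2. Forecasting versus Imputation

**Corollary 1.** *For every $\epsilon>0$ there are cyclically stationary series of odd prime lengths $d$, with identity covariance and density $e^{-V}$, such that:*

*(i) $vI\preceq\nabla^2V\preceq(1+\epsilon)vI$ almost everywhere, for a constant $v\in(0,1]$;*

*(ii) one coupling is valid for all forecasting masks and has $\mathsf C\ge d/\sqrt{1+\epsilon}$;*

*(iii) under Assumption 2, almost surely, vanishing defect forces $\mathsf C=o(d)$ for every tame prior.*

*Proof.* Standardize the density proportional to $\exp(-x^2/2-\epsilon x_+^2/2)$ to obtain $\rho$. Its variance $v$ before standardization is at most $1$, by strong log-concavity. The second derivative of $-\log\rho$ jumps from $v$ to $(1+\epsilon)v$, so $\rho$ is not analytic.

Take $W_{ji}=\chi(j-i)/\sqrt d+1/d$, where $\chi$ is the Legendre symbol modulo $d$. Gauss sums have modulus $\sqrt d$, so this circulant matrix is orthogonal. This gives stationarity, identity covariance and (i). Proposition 2(i) gives (ii), and Theorem 2 gives (iii). ∎

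These data satisfy the dissipativity and smoothness assumptions of Chen et al. (2023). Their unconstrained Schrödinger bridge saves order $d$, by Proposition 2. By Theorem 1, its defect therefore stays bounded away from zero.

## 6. Conclusion

For densely mixed signals, the best bridge shared by many masks extracts white Gaussian noise already contained in the data. If there is none, a saving of order $d$ requires a different design, such as a forward policy that sees the mask or a terminal law that depends on the observations.

Our limits come without a rate. They concern the terminal constraint (2), and we do not bound from below the output error of a sampler that violates it. The best saving among Markov policies when $\sigma_\star>0$ remains open.

## References

- Barber, R. F. and Candès, E. J. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.
- Chen, Y., Deng, W., Fang, S., Li, F., Yang, N. T., Zhang, Y., Rasul, K., Zhe, S., Schneider, A., and Nevmyvaka, Y. Provably convergent Schrödinger bridge with applications to probabilistic time series imputation. *ICML*, 2023.
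- Cheng, H. K. and Schwing, A. The curse of conditions: analyzing and improving optimal transport for conditional flow-based generation. *ICCV*, 2025.
- De Bortoli, V., Thornton, J., Heng, J., and Doucet, A. Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*, 2021.
- Hosseini, B., Hsu, A. W., and Taghvaei, A. Conditional optimal transport on function spaces. arXiv:2311.05672, 2023.
- Kagan, A. M. and Székely, G. J. An analytic generalization of independence and identical distributiveness. *Statist. Probab. Lett.*, 2016.
- Léonard, C. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- Li, M., Qu, Q., and Liu, J. S. BridgeTwist: twisting Schrödinger bridges for training-free conditional sampling. arXiv:2610.18658, 2026.
- Linnik, Yu. V. and Ostrovskii, I. V. *Decomposition of Random Variables and Vectors*. AMS, 1977.
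- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Navascués, M. and Wunderlich, H. A glance beyond the quantum model. *Proc. R. Soc. A*, 2010.
- Rosenblatt, M. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
- Saunderson, J., Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.
- Shi, Y., De Bortoli, V., Deligiannidis, G., and Doucet, A. Conditional simulation using diffusion Schrödinger bridges. *UAI*, 2022.
- Stam, A. J. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- Tashiro, Y., Song, J., Song, Y., and Ermon, S. CSDI: conditional score-based diffusion models for probabilistic time series imputation. *NeurIPS*, 2021.
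- Wang, S. and Manning, C. Fast dropout training. *ICML*, 2013.

---

# Supplementary Material

Appendix A proves Propositions 1 and 2. Appendix B proves the two theorems.

## A. Finite-Dimensional Results

### A.1. Proof of Proposition 1

(i) Validity for $S=\{i\}$ gives $\mathbb EX_jY_i=0$ for $j\ne i$. Hence $D$ is diagonal, and $\Sigma-D^2=\operatorname{Cov}(X-DY)\succeq0$.

(ii) Let $h$ denote differential entropy. Gaussians maximize entropy for a given covariance, so

$$I(X;Y)=h(X)-h(X-DY\mid Y)\ge\tfrac12\log\det\Sigma-\tfrac12\log\det(\Sigma-D^2).$$

Equality holds for (3) with $B$ Gaussian of covariance $\Sigma-D^2$.

(iii) Test $D^2\preceq\Sigma$ on the vector $(e^{\mathrm ij\omega})_j$, where $\omega$ minimizes $f$. This bounds $d^{-1}\operatorname{tr}D^2$ by a Fejér mean of $f$ at $\omega$, which tends to $\min f$. Cauchy–Schwarz gives the upper bound. For Gaussian series take $D=\sqrt{\min f}\,I$. ∎

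### A.2. Proof of Proposition 2

Choose a set $A$ of entries, and order the entries so that those in $A$ come last. For $i\in A$, let $F_i$ be the conditional distribution function of $X_i$ given $X_{<i}$. Following Rosenblatt (1952), put

$$Z_i=\Phi^{-1}\big(F_i(X_i\mid X_{<i})\big),$$

where $\Phi$ is the standard normal distribution function. Then $Z_A$ is standard Gaussian and independent of $X_{A^c}$.

Write the density as $e^{-V}$. Jensen's inequality and integration by parts bound the Fisher information of the conditional law of $X_i$ by

$$\mathbb E[(\partial_iV)^2\mid X_{<i}]=\mathbb E[\partial_{ii}V\mid X_{<i}]\le L.$$

Given $X_{<i}$, write $X_i=G(Z_i)$ with $G$ increasing, and let $h_i$ be the entropy of this conditional law. Gaussian integration by parts, Jensen's inequality and Stam's inequality (1959) give

$$\mathbb E[Z_iG(Z_i)]=\mathbb EG'(Z_i)\ge e^{\mathbb E\log G'(Z_i)}=\frac{e^{h_i}}{\sqrt{2\pi e}}\ge\frac1{\sqrt L}.$$

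Take an independent standard Gaussian vector $Z'$ and $r\in[0,1]$. Set $Y_i=rZ_i+\sqrt{1-r^2}Z_i'$ on $A$, and $Y_i=Z_i'$ off $A$. Then

$$\mathsf C\ge r|A|/\sqrt L,\qquad I(X;Y)\le-\tfrac12|A|\log(1-r^2).$$

This coupling is valid for $S$ whenever $X_{S^c}$ is a function of $(X_{A^c},Z_{A\setminus S})$. That holds for the following choices.

(i) Take all entries, ordered so that each mask is a final segment.

(ii) Take the largest cell of the partition generated by the masks. Each mask contains it or is disjoint from it.

(iii) Take the odd times. Given $X_{A^c}$ their values are independent, so each $X_i$ with $i\in A$ is a function of $(X_{A^c},Z_i)$.

Choose $r=1$ for the correlation, and optimize over $r$ for the saving. ∎

## B. High-Dimensional Analysis

**Notations.** Fix a block length $n$. In case (a) we always take $n=1$. In case (b), $n$ is arbitrary, $\Lambda=1$, and the prior is always $N(0,I)$.

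Indices are taken modulo $d$, and $v_{[j]}=(v_j,\dots,v_{j+n-1})$. The index $J$ is uniform and independent of everything else. Constants $C$ do not depend on $d$. Put

$$\tau=\max_{j,i}|W_{ji}|,\qquad w_{ji}=(W_{j+a,i})_{0\le a<n},\qquad \Gamma_j(x,y)=\sum_ix_iy_i\,w_{ji}w_{ji}^\top.$$

Rows and columns of $W$ have norm at most $\Lambda$. Hence, entrywise,

$$
\mathbb E|\Gamma_J(V,V')|\le\Lambda^2\big(\mathbb E\|V\|_d^2\ \mathbb E\|V'\|_d^2\big)^{1/2},\qquad |\Gamma_j(V^K,V'^K)|\le\Lambda^2K^2. \tag{6}
$$

The first lemma concerns only the mixing matrix. It is proved in Appendix B.3.

**Lemma 1.** *Under Assumption 1 the following hold, almost surely in case (b).*

*(i) $\tau\to0$ and $X$ is tame.*

*(ii) There are deterministic $v_j\in[0,\Lambda^4]$ such that $\Gamma_J(X,X)-v_JI\to0$ in $L^1$.*

*(iii) If $Y'$ is drawn from a tame prior independently of $X$, then $\Gamma_J(X,Y')\to0$ in $L^1$.*

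*(iv) There are sets $\mathcal N_d\subset\mathbb R^d$, depending only on $W$, with $\log|\mathcal N_d|=o(d)$ and the following property. For all tame $V,V'$, some $\mathcal N_d$-valued function $\hat Q$ of $(V,V')$ satisfies $\Gamma_J(V,V')-\hat Q_JI\to0$ in $L^1$.*

*In case (b), $v_j=1$, the vectors in $\mathcal N_d$ are constant, and $\hat Q_j$ is a rounding of $\langle V,V'\rangle/d$ that does not depend on $n$.*

Fix $s,t\in\mathbb R^n$. For $x,y\in\mathbb R^d$, let $\tilde\xi,\tilde\eta$ be the vectors (4) formed from $(x,y)$ and the $k$-th mask. Define

$$
\begin{aligned}
E_j^k(s,t)&=\exp\big(\mathrm is\cdot\tilde\xi_{[j]}+\mathrm it\cdot\tilde\eta_{[j]}\big),\\
\alpha_{ji}&=(s\cdot w_{ji})\,x_i/p-(t\cdot w_{ji})\,y_i/q,\\
\bar E_j(s,t)&=\exp\Big(\mathrm is\cdot(Wx)_{[j]}+\mathrm it\cdot(Wy)_{[j]}-\frac{pq}2\sum_i\alpha_{ji}^2\Big).
\end{aligned}
$$

Both exponentials have modulus at most one. Moreover,

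$$
\frac{pq}2\sum_i\alpha_{ji}^2=\frac q{2p}s^\top\Gamma_j(x,x)s+\frac p{2q}t^\top\Gamma_j(y,y)t-s^\top\Gamma_j(x,y)t. \tag{7}
$$

**Lemma 2 (Masks act as Gaussian noise).** *Let $\mathcal G_d$ be sets of uniformly bounded real weight vectors, chosen independently of the masks, with $\log|\mathcal G_d|=o(d)$. Put*

$$\Delta_k(x,y)=\max_{g\in\mathcal G_d}\Big|\frac1d\sum_jg_j\big(E_j^k(s,t)-\bar E_j(s,t)\big)\Big|.$$

*For almost every realization of the masks, all tame $V,V'$ satisfy $N^{-1}\sum_k\mathbb E\Delta_k(V,V')\to0$.*

*Proof.* **Reduction to bounded vectors.** By Cauchy–Schwarz and $\|W\|\le\Lambda$, changing $(m,x,y)$ to $(m',x',y')$ changes the vector $(E_j^k)_j$, in normalized $\ell^1$ norm, by at most

$$
C\big(\|m\circ x-m'\circ x'\|_d+\|(1-m)\circ y-(1-m')\circ y'\|_d\big). \tag{8}
$$

Also $\sum_{j,i}(\alpha_{ji}-\alpha'_{ji})^2\le C(|x-x'|^2+|y-y'|^2)$, and $\alpha\mapsto e^{-pq|\alpha|^2/2}$ is 1-Lipschitz. Thus $\Delta_k$ is bounded and $C$-Lipschitz in $(x,y)$ for $\|\cdot\|_d$. By tameness, it suffices to prove for each integer $K$ that, almost surely,

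$$
\sup_{x,y\in[-K,K]^d}\frac1N\sum_k\Delta_k(x,y)\to0. \tag{9}
$$

Constants below may depend on $K$.

**One mask.** Fix $x,y\in[-K,K]^d$. The phase of $E_j^k$ is

$$s\cdot(Wx)_{[j]}+t\cdot(Wy)_{[j]}+\sum_i(m_i-p)\alpha_{ji}.$$

For real $\alpha$, we have $|\mathbb Ee^{\mathrm i(m_i-p)\alpha}-e^{-pq\alpha^2/2}|\le C|\alpha|^3$. Since $|\alpha_{ji}|\le C\tau$ and $\sum_i\alpha_{ji}^2\le C$, independence of the $m_i$ gives

$$|\mathbb E_mE_j^k-\bar E_j|\le C\tau.$$

For $g\in\mathcal G_d$, let $F(m)=d^{-1}\sum_jg_jE_j^k$. By (8), changing at most $\theta d$ entries of $m$ changes $F$ by at most $C\sqrt\theta$. Under a product measure, the Hamming $\theta d$-neighborhood of a set of probability at least $1/2$ has probability at least $1-2e^{-\theta^2d}$ (Talagrand, 1995, Proposition 2.1.1).

So the real and imaginary parts of $F$ concentrate exponentially around their medians. Since $F$ is bounded, these medians are within $o(1)$ of the means, uniformly in $x,y,g$. A union bound over $\mathcal G_d$ now gives, for each $\epsilon>0$ and all large $d$,

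$$\mathbb P(\Delta_k(x,y)>\epsilon)\le e^{-cd},$$

with $c>0$ independent of $x,y$.

**Many masks.** The probability that $\Delta_k(x,y)>\epsilon$ for at least $\epsilon N$ masks is at most $2^Ne^{-c\epsilon Nd}$. The cube $[-K,K]^{2d}$ has an $\epsilon$-net in the supremum norm with $e^{O(d)}$ points. Since $N\to\infty$, the union bound over this net is eventually below $e^{-d}$.

Outside that event, the supremum in (9) is at most $C\epsilon$. Borel–Cantelli completes the proof. ∎

We can now prove the precise form of (5).

**Proposition 3 (Local structure).** *Almost surely, the following holds. Let $Y$ be tame, with defect tending to zero, and put $\eta=WY$. Let $\hat Q,\hat R$ be given by Lemma 1(iv) for $(X,Y)$ and $(Y,Y)$, respectively. Then $(\xi_{[J]},\eta_{[J]},\hat Q_J,\hat R_J)$ is tight. Every subsequential limit in law $(\xi^\circ,\eta^\circ,Q,R)$ satisfies*

$$
\mathbb E\big[e^{\mathrm is\cdot\xi^\circ+\mathrm it\cdot\eta^\circ}\mid Q,R\big]=\hat\rho_n(s)\,e^{-Q\,s\cdot t}\ \mathbb E\big[e^{\mathrm it\cdot\eta^\circ}\mid Q,R\big] \tag{10}
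$$

*for all $s,t\in\mathbb R^n$. Along that subsequence,*

$$
\frac1d\sum_i\Big(\sum_jW_{ji}^2\Big)\mathbb EX_iY_i\to\mathbb EQ. \tag{11}
$$

*Proof.* All four components have bounded first moments, which gives tightness. The left side of (11) is $\mathbb E\,\Gamma_J(X,Y)_{00}$. By (6) and tameness, this random variable is asymptotically uniformly integrable. Lemma 1(iv) then gives (11).

**A test that sees only masked values.** Fix rational $s,t$, and a function $\phi$ from a countable dense subset of $C_c(\mathbb R^2)$. Let $g$ range over the $e^{o(d)}$ vectors $g_j=\phi(z_j,z'_j)$ with $z,z'\in\mathcal N_d$. Put $b_j=\exp(qv_j|s|^2/(2p))$ and

$$H_k(x,y)=\max_g\Big|\frac1d\sum_jg_j\big(b_jE_j^k(s,t)-\hat\rho_n(s)E_j^k(0,t)\big)\Big|.$$

Define $\bar H$ in the same way with $\bar E_j$ in place of $E_j^k$.

Lemma 2 applies to each of the two terms. There are countably many choices of $(n,s,t,\phi)$, and none depends on the coupling. So one null set of masks suffices for all couplings.

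Let $Y'$ have the law of $Y$ and be independent of $X$. The function $H_k$ is bounded and depends only on $(x_{S_k^c},y_{S_k})$. Using Lemma 2, the vanishing defect, and Lemma 2 again,

$$
\begin{aligned}
\mathbb E\bar H(X,Y)&=\frac1N\sum_k\mathbb EH_k(X,Y)+o(1)\\
&=\frac1N\sum_k\mathbb EH_k(X,Y')+o(1)=\mathbb E\bar H(X,Y')+o(1).
\end{aligned}\tag{12}
$$

**The independent pair.** By (7),

$$
b_j\bar E_j(s,t)=\bar E_j(0,t)\exp\Big(\mathrm is\cdot(Wx)_{[j]}+s^\top\Gamma_j(x,y)t-\frac q{2p}s^\top(\Gamma_j(x,x)-v_jI)s\Big). \tag{13}
$$

The left side is uniformly bounded. By Lemma 1(ii) and (iii), $\bar H(X,Y')$ therefore differs by $o(1)$ in $L^1$ from

$$
\max_g\Big|\frac1d\sum_jg_j\,\bar E_j(0,t)\big(e^{\mathrm is\cdot\xi_{[j]}}-\hat\rho_n(s)\big)\Big|. \tag{14}
$$

Here $\bar E_j(0,t)$ depends only on $Y'$.

In case (a), given $Y'$, the summands are bounded, independent and centered. Hoeffding's inequality and a union bound over $g$ show that (14) tends to zero in $L^1$.

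In case (b), the weights are constant in $j$. By Lemma 1(iv), we may replace $\bar E_j(0,t)$ by $\exp(\mathrm it\cdot\eta'_{[j]}-p|t|^2/(2q))$, where $\eta'=WY'$ is standard Gaussian. Given $\xi$, the resulting average has variance $O(n/d)$. Its conditional mean tends to zero by the ergodic theorem. Again (14) tends to zero in $L^1$.

**The coupled pair.** By (12), $\mathbb E\bar H(X,Y)\to0$. In the maximum defining $\bar H$, choose $g_j=\phi(\hat Q_j,\hat R_j)$. Take expectations and pass to the limit, using (7), (13) and Lemma 1. We obtain

$$\mathbb E\Big[\phi(Q,R)\,e^{-pR|t|^2/(2q)}\,e^{\mathrm it\cdot\eta^\circ}\big(e^{\mathrm is\cdot\xi^\circ+Q\,s\cdot t}-\hat\rho_n(s)\big)\Big]=0.$$

Varying $\phi$ gives (10) for rational $s,t$. Continuity of conditional characteristic functions gives it for all $s,t$. ∎

### B.1. Proof of Theorem 1

**Lower bounds.** For $c\le\sigma_\star$, write $\xi=B^c+cZ$ and take $Y=W^\top Z$. Then $X=W^\top B^c+cY$ has the form (3), so the coupling is valid for all masks. It has $\mathsf C=cd$ and $I(X;Y)=I_d(c)$. This proves both lower bounds.

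**Identification of the limit.** Take any sequence of couplings with vanishing defect. The vector $\eta=WY$ is standard Gaussian. For any random element $V$, the chain rule and independence of the $\eta_i$ give

$$\sum_jI(V;\eta_{[j]})\le n\,I(V;\eta),$$

since each index lies in $n$ blocks. Also $\eta_{[J]}$ is independent of $J$. So for any functions $V_j$ of $V$,

$$
I(V_J;\eta_{[J]})\le\frac nd\,I(V;\eta). \tag{15}
$$

Apply (15) to $V=(\hat Q,\hat R)$, whose entropy is $o(d)$. Mutual information is lower semicontinuous under weak convergence. Hence, in any limit from Proposition 3, $\eta^\circ$ is standard Gaussian and independent of $(Q,R)$.

Replacing $t$ by $t-Qs$ in (10) now gives

$$
\mathbb E\big[e^{\mathrm is\cdot(\xi^\circ-Q\eta^\circ)+\mathrm it\cdot\eta^\circ}\mid Q,R\big]=\hat\rho_n(s)e^{Q^2|s|^2/2}\cdot e^{-|t|^2/2}. \tag{16}
$$

Thus $\hat\rho_n(s)e^{Q^2|s|^2/2}$ is almost surely a characteristic function. Given $(Q,R)$, the pair $(\xi^\circ,\eta^\circ)$ is the additive coupling with coefficient $Q$.

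**Correlation.** Pass to a subsequence along which $\hat Q_J$ converges in law. In case (a), (16) with $n=1$ gives $|Q|\le\sigma_\star$. In case (b), the law of $Q$ does not depend on $n$, so applying (16) for every $n$ gives the same bound. By (11), $\mathsf C/d\to\mathbb EQ\le\sigma_\star$.

**Saving.** Refine the subsequence so that $I(X;Y)/d$ converges in $[0,\infty]$. We have

$$I(\xi,\hat Q,\hat R;\eta)\le I(X;Y)+2\log|\mathcal N_d|.$$

Apply (15) with $V_j=(\xi_{[j]},\hat Q_j,\hat R_j)$. Lower semicontinuity and (16) yield

$$\lim\frac1dI(X;Y)\ge\frac1nI(\xi^\circ,Q,R;\eta^\circ)=\frac1n\,\mathbb EI_n(|Q|).$$

In case (a), the right side is $\mathbb E\,\mathsf i(|Q|)$. In case (b), let $n\to\infty$ and use Fatou's lemma to obtain the same lower bound. Therefore

$$\lim\frac1d\mathsf S\le\mathbb E\big[\beta|Q|-\mathsf i(|Q|)\big]\le\sup_{0\le c\le\sigma_\star}\{\beta c-\mathsf i(c)\}.$$

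Every subsequence has such a refinement, so both upper bounds follow. They also apply to couplings valid for all masks, which have zero defect.

**Positivity.** If $\sigma_\star=0$, the supremum is zero. Otherwise, for $c<\sigma_\star$, split the noise $\sigma_\star Z$ into independent parts of variances $c^2$ and $\sigma_\star^2-c^2$. Data processing gives $\mathsf i(c)\le-\frac12\log(1-c^2/\sigma_\star^2)$. So the supremum is at least $\Psi(\beta\sigma_\star)>0$. ∎

### B.2. Proof of Theorem 2

Changing signs of entries of $Y$ preserves tameness and the defect. So assume $\mathbb EX_iY_i\ge0$ for all $i$.

Take any limit in Proposition 3, and condition on $(Q,R)$. Choose $t\ne0$ at which the conditional characteristic function of $\eta^\circ$ has modulus at least $1/2$. The left side of (10) has modulus at most one, and $|\hat\rho_1|$ is even. Hence

$$|\hat\rho_1(s)|\le2e^{-|Qt|\,|s|}\qquad\text{for all }s.$$

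If $Q\neq0$, Fourier inversion would give $\rho$ a real-analytic density. Thus $Q=0$ almost surely. Since $\sum_jW_{ji}^2\ge\Lambda^{-2}$, the claim follows from (11). ∎

### B.3. Auxiliary Results

*Proof of Lemma 1, case (a).* Split the sources as $\xi_j=\xi_j'+\xi_j''$ by centered truncation. The first part is bounded, and the second has arbitrarily small variance. Let $X=X'+X''$ be the corresponding decomposition.

(i) The entries of $X'$ have uniformly bounded fourth moments, and $\mathbb E\|X''\|_d^2\le\Lambda^2\operatorname{Var}\xi''_1$. This gives tameness.

(ii) We have $\Gamma_j(X,X)=\xi^\top M_j\xi$, where $M_j=W^{-\top}\operatorname{diag}_i(W_{ji}^2)\,W^{-1}$. Put $v_j=\operatorname{tr}M_j\le\Lambda^4$. Since $\|M_j\|_{\rm HS}\le\Lambda^3\tau$, the quadratic form in the bounded variables $\xi'$ has variance $O(\tau^2)$. Its mean is $v_j\operatorname{Var}\xi_1'$. Remove the truncation using (6).

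(iii) Given $Y'$, the variable $\Gamma_j(X,Y'^K)$ is centered, with variance at most $\Lambda^2K^2\sum_iW_{ji}^4\le\Lambda^4K^2\tau^2$. Now use (6) and tameness.

(iv) The matrix $P=(W_{ji}^2)$ has row and column sums at most $\Lambda^2$, so $\|P\|\le\Lambda^2$. Also $\|P\|_{\rm HS}^2\le\Lambda^2\tau^2d$. Hence at most $\Lambda^2\tau d$ singular values exceed $\sqrt\tau$.

Project onto the corresponding singular directions and apply the volume bound for nets. The image under $P$ of $\{\|z\|_d\le\tau^{-1/4}\}$ then has a $2\tau^{1/4}$-net $\mathcal N_d$ for $\|\cdot\|_d$, with

$$\log|\mathcal N_d|\le\Lambda^2\tau d\,\log(1+2\Lambda^2/\sqrt\tau)=o(d).$$

Take $K=\tau^{-1/8}$, and let $\hat Q$ be a nearest net point to $P(V^K\circ V'^K)$. The clipping error vanishes by (6) and tameness. ∎

*Proof of Lemma 1, case (b).* We use concentration on $SO(d)$ (Meckes, 2019, Theorem 5.17). If $F$ is $\ell$-Lipschitz for the Hilbert–Schmidt norm, then, for a universal $c>0$ and $d\ge3$,

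$$\mathbb P(|F-\mathbb EF|>\epsilon)\le2e^{-cd\epsilon^2/\ell^2}.$$

Each almost sure statement below follows from this bound and Borel–Cantelli. Applied to individual entries, it gives $\tau\to0$.

The function

$$F_K(W)=\big(\mathbb E_\xi\|W^\top\xi-(W^\top\xi)^K\|_d^2\big)^{1/2}$$

is 1-Lipschitz. Its mean square is $\mathbb E(\|\xi\|_d\sqrt d\,|\theta_1|-K)_+^2$, where $\theta$ is uniform on the unit sphere and independent of $\xi$. Both $\|\xi\|_d^2$ and $d\theta_1^2$ are uniformly integrable. So this mean square tends to zero as $K\to\infty$, uniformly in $d$. Concentration proves (i).

For $0\le a,b<n$ and $g,z\in[-1,1]^d$, consider

$$F(W)=\frac1d\sum_{j,i}g_jW_{j+a,i}W_{j+b,i}z_i.$$

It has the form $d^{-1}\operatorname{tr}(MW\operatorname{diag}(z)W^\top)$ with $\|M\|\le1$, so it is $2/\sqrt d$-Lipschitz. Its mean is $1_{a=b}\,\bar g\bar z$, where bars denote averages. A deviation of size $\epsilon$ therefore has probability at most $2e^{-cd^2\epsilon^2/4}$.

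By bilinearity, a union bound over the $4^d$ pairs of sign vectors suffices to give, almost surely,

$$\sup_{z\in[-1,1]^d}\frac1d\sum_j\Big|\sum_iW_{j+a,i}W_{j+b,i}z_i-1_{a=b}\,\bar z\Big|\to0.$$

Together with (6), this shows that for all tame $V,V'$,

$$\Gamma_J(V,V')-d^{-1}\langle V,V'\rangle I\to0\quad\text{in }L^1.$$

Part (ii) follows from the ergodic theorem. Part (iii) follows from $\mathbb E\langle X,Y'\rangle^2=d$. For (iv), take $\mathcal N_d$ to be the constant vectors with values in $d^{-1}\mathbb Z\cap[-d,d]$. ∎
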